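# Complete global optimality conditions of linear degree for non-convex quadratic minimization with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar, Rubinov and Wu gave a sufficient condition for a point to minimize a quadratic function over a box in $\mathbb R^n$. Their condition is the degree-two case of a sum-of-squares identity whose multipliers involve the gradient of the objective. We prove that the identity of degree $4n+2$ is necessary and sufficient for every instance, without any genericity assumption. We then suppose that the Hessian $A$ differs by a matrix of rank $r$ from a diagonal matrix with entries $q_i\ge\min\{0,a_{ii}\}$. In that case a variant of the identity, with further multipliers and an arbitrarily small additive tolerance, is necessary and sufficient at degree $4r+12$, independently of $n$. Both bounds are optimal up to a constant factor. The first result extends to binary variables, and to polyhedra on which the objective is bounded below.

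**Keywords** Quadratic optimization · Global optimality conditions · Box constraints · Sums of squares · Degree bounds · Bivalent programs

**AMS subject classification** 90C20 · 90C22 · 90C26 · 90C46

## 1 Introduction

We study the problem

$$\text{(QP)}\qquad \min\ f(x)=\tfrac12x^{\mathrm T}Ax+a^{\mathrm T}x\quad\text{s.t.}\quad x\in S=\prod_{i=1}^n[u_i,v_i],$$

where $A=(a_{ij})$ is real symmetric and $u_i<v_i$. It contains the max-cut problem and is NP-hard. Write $g_i=\partial f/\partial x_i$ and $s_i=(x_i-u_i)(v_i-x_i)$.

Extending work of Beck and Teboulle [2], Jeyakumar, Rubinov and Wu [1, Theorem 2.1] certified global optimality by means of a diagonal matrix $Q$ with $A-Q\succeq0$. Their condition is also necessary when $A$ is diagonal or positive semi-definite, but it can fail at a minimizer when $n=2$. The stronger SDP-RLT relaxation is exact for $n\le2$ [3], and its exact instances are described in [4]. It is exact for submodular objectives when $n\le3$, but not always when $n=4$ [5]. Tight relaxations for certain sparse problems are given in [6]. Lasserre's hierarchy [7] terminates for generic data [8], yet some instances of (QP) have no certificate at any of its levels (Example 2.2).

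The closest earlier work adds first-order equations to sum-of-squares certificates, an idea due to [9, 10]. Nie [11] proved finite convergence for such a hierarchy under assumptions that cover boxes, without an explicit bound on the level. Hua and Qu [12] gave effective degree bounds for equations without solutions at infinity. For the equations $s_ig_i=0$, this hypothesis says that every principal minor of $A$ is non-zero. It excludes singular Hessians, Hessians with a zero diagonal entry, and all problems with infinitely many minimizers. For purely binary quadratic problems, sharp degree bounds are known [13–15].

Our aim is a complete form of the condition of [1], with an explicit degree bound valid for all data. For $\bar x\in S$, consider the identity

$$f-f(\bar x)=\sigma+\sum_{i=1}^n(\sigma_i+h_ig_i)\,s_i, \tag{1}$$

where $\sigma,\sigma_i$ are sums of squares and the $h_i$ are polynomials. In degree two, (1) is equivalent to the condition of [1]. We show that $\bar x$ is a global minimizer if and only if (1) holds in degree $4n+2$. In particular, Nie's hierarchy for the constraints $s_i\ge0$ is exact at order $2n+1$ for every instance of (QP), and its sum-of-squares optimum is attained.

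A certificate of this degree may have exponential size. We therefore also bound the degree in terms of

$$r(A)=\min\big\{\operatorname{rank}(A-Q)\ \big|\ Q=\operatorname{diag}(q_1,\dots,q_n),\ q_i\ge\min\{0,a_{ii}\}\big\}. \tag{2}$$

With further multipliers and an arbitrarily small tolerance, degree $4r(A)+12$ suffices. For fixed $r(A)$, global optimality is thus characterized by the value of one semidefinite program of polynomial size. The case $r(A)=0$ is the separable class of [1, Corollary 2.2]. Problems with fixed $\operatorname{rank}A$ can already be solved in polynomial time by enumeration [16]; see [17] for other tractable classes. Our contribution for this class is the certificate of bounded degree.

The first proof expands the constant $1$ in products of affine functions, a device familiar from interpolation on hyperplane arrangements [18]. The second combines the reweighting of positive functionals [19] with a collapsing argument of Wegner [20].

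Section 2 proves the general characterization, and Sect. 3 the bound in terms of $r(A)$. Section 4 treats binary variables and lower bounds. Section 5 lists some remaining questions.

## 2 Polynomial $L$-subgradients and quadratic minimization

Translating and rescaling the coordinates changes neither degrees nor $r(A)$, so from now on $S=[0,1]^n$ and $s_i=x_i(1-x_i)$. Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, and $\Sigma_d$ the cone of sums of squares in $\mathcal P_d$. Both are $\{0\}$ if $d<0$. We shall use the identities

$$x_i=x_i^2+s_i,\qquad 1-x_i=(1-x_i)^2+s_i, \tag{3}$$

$$2\big(f(x)-f(y)\big)=\sum_{i=1}^n\big(g_i(x)+g_i(y)\big)(x_i-y_i). \tag{4}$$

For a set $L$ of functions, the $L$-subdifferential $\partial_Lf(\bar x)$ consists of those $l\in L$ with $f(x)-f(\bar x)\ge l(x)-l(\bar x)$ for all $x\in\mathbb R^n$. In [1], $L$ is the set of separable quadratics. We use instead

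$$L_d=\Big\{\sum_{i=1}^n(\sigma_i+h_ig_i)s_i\ \Big|\ \sigma_i\in\Sigma_{d-2},\ h_i\in\mathcal P_{d-3}\Big\}.$$

The identity (1) in degree $d$ is then the condition

$$(\mathrm C_d)\qquad f-f(\bar x)\in\Sigma_d+L_d .$$

We begin with a general representation result. Let $F_1,\dots,F_k$ be non-empty finite lists of affine functions on $\mathbb R^N$, called *blocks*. Constant, zero and repeated functions are allowed. Let $\pi_i$ be the product of the members of $F_i$, and put

$$w=\sum_{i=1}^k(|F_i|-1),\qquad V=\{y\mid \pi_1(y)=\dots=\pi_k(y)=0\},\qquad I_d=\sum_{i=1}^k\pi_i\,\mathcal P_{d-|F_i|}.$$

Note that $\mathcal P_e\cdot I_d\subseteq I_{d+e}$. For $y\in V$, let $k_i(y)$ be the number of members of $F_i$ that vanish at $y$, and let $\pi_i^y$ be their product.

**Proposition 2.1.** *Let $w\ge1$, and let $P=\{x\mid b_j(x)\ge0,\ j=1,\dots,m\}$ with $b_j$ affine. Suppose that $p\in\mathcal P_2$ is non-negative on $V\cap P$ and that*

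$$p-p(y)\in\sum_{i=1}^k\pi_i^y\,\mathcal P_{2-k_i(y)}\qquad\text{for every }y\in V. \tag{5}$$

*Then $p$ belongs to the convex cone*

$$K=\Sigma_{2w+2}+\sum_{j=1}^m b_j\Sigma_{2w}+I_{2w+2}.$$

*Proof* Let $F$ be the disjoint union of the blocks. For $J\subseteq F$, put $m_J=\prod_{\ell\in J}\ell$, and let $Z_J$ be the set of common zeros of the members of $F\setminus J$.

Call $J$ *full* if it contains a whole block. In that case $m_J\in I_{|J|}$. If $J$ is not full, then $|J|\le w$ and $Z_J\subseteq V$. Call $J$ *local* if it is not full and $Z_J\ne\emptyset$.

*Step 1: local sets.* Let $y\in V$. If $y'\in V$ is close enough to $y$, each member of $F$ that vanishes at $y'$ also vanishes at $y$. Hence $\pi_i^y(y')=0$ for all $i$, and (5) gives $p(y')=p(y)$. So $p$ is locally constant on $V$. For local $J$, it therefore takes a single value $c_J$ on the affine space $Z_J$.

Take $y\in Z_J$. Every member of $F$ that does not vanish at $y$ lies in $J$. Thus $\pi_i^ym_J$ is the product of $\pi_i$ and $|J|+k_i(y)-|F_i|$ affine functions. Multiplying (5) by $m_J$ gives

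$$(p-c_J)\,m_J\in I_{w+2}. \tag{6}$$

*Step 2: a partition of unity.* If $J$ is neither full nor local, the linear system defining $Z_J$ is inconsistent. So $1=\sum_{\ell\notin J}\gamma_\ell\ell$ for some reals $\gamma_\ell$, and

$$m_J=\sum_{\ell\notin J}\gamma_\ell\,m_{J\cup\{\ell\}}.$$

Start from $m_\emptyset=1$ and apply this rule until all sets are local or full. This process ends, and the full sets reached have at most $w+1$ members. Group the local terms by the value $c=c_J$. We obtain finitely many polynomials $e_c\in\mathcal P_w$, each a linear combination of the $m_J$ with $J$ local and $c_J=c$. By construction and by (6),

$$1-\sum_ce_c\in I_{w+1},\qquad (p-c)e_c\in I_{w+2}.$$

For $c\neq c'$ we have

$$(c-c')e_ce_{c'}=e_c\,(p-c')e_{c'}-e_{c'}\,(p-c)e_c\in I_{2w+2}.$$

Consequently,

$$e_c-e_c^2=e_c\Big(1-\sum_{c'}e_{c'}\Big)+\sum_{c'\ne c}e_ce_{c'}\in I_{2w+2}.$$

Since $w+3\le2w+2$, it follows that

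$$p-\sum_cc\,e_c^2=p\Big(1-\sum_ce_c\Big)+\sum_c(p-c)e_c+\sum_cc\,(e_c-e_c^2)\in I_{2w+2}. \tag{7}$$

*Step 3: negative values.* By (7), it remains to show that $-e_c^2\in K$ when $c<0$. The set

$$W=\{q\in\mathcal P_{w+1}\mid -q^2\in K\}$$

is a linear space, because $-(q+q')^2=(q-q')^2-2q^2-2q'^2$. It contains $m_J$ whenever $J$ is full and $|J|\le w+1$. We show by downward induction on $|J|$ that it also contains $m_J$ whenever $J$ is local and $c_J<0$.

For such a set, $Z_J\cap P=\emptyset$, since $p\ge0$ on $V\cap P$. Farkas' lemma gives reals $\gamma_\ell$ and $\alpha_j\ge0$ with

$$\varphi:=\sum_{\ell\notin J}\gamma_\ell\ell=1+\sum_j\alpha_jb_j .$$

Let $\ell\notin J$. As $Z_{J\cup\{\ell\}}\supseteq Z_J$, the set $J\cup\{\ell\}$ is either full, or local with the same negative value. Hence $\varphi m_J\in W$ by induction. Therefore

$$-m_J^2=\big((1-\varphi)m_J\big)^2+2\sum_j\alpha_jb_jm_J^2-(\varphi m_J)^2\in K,$$

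so $m_J\in W$. By linearity, $e_c\in W$ for every $c<0$. □

We can now prove the main result.

**Theorem 2.1.** *For any instance of* (QP) *and any $\bar x\in S$, the following are equivalent.*

1. *$\bar x$ is a global minimizer.*
2. *Condition $(\mathrm C_{4n+2})$ holds.*
3. *For $L=L_{4n+2}$, there is $l\in\partial_Lf(\bar x)$ with $l(\bar x)=0$.*

*Moreover, $(\mathrm C_d)$ is sufficient for global optimality for every $d$.*

*Proof* Let $x^*$ be a global minimizer. Then $s_i(x^*)g_i(x^*)=0$ for all $i$, so $l(x^*)\ge0$ for every $l\in L_d$. Evaluating $(\mathrm C_d)$, or the subgradient inequality in statement 3, at $x^*$ gives $f(x^*)\ge f(\bar x)$. This proves the sufficiency claims.

Now let $\bar x$ be a global minimizer. We apply Proposition 2.1 with $p=f-f(\bar x)$, $P=S$ and

$$F_i=(x_i,\ 1-x_i,\ g_i),\qquad i=1,\dots,n,$$

so that $w=2n$ and $\pi_i=s_ig_i$. To check (5), let $y\in V$ and consider the $i$th term of (4).

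*Case 1* If $y_i\notin\{0,1\}$, then $g_i(y)=0$ and $\pi_i^y=g_i$. The term equals $(x_i-y_i)\pi_i^y$.

*Case 2* If $y_i\in\{0,1\}$ and $g_i(y)\ne0$, then $\pi_i^y=\pm(x_i-y_i)$. The term equals $\pm(g_i+g_i(y))\pi_i^y$.

*Case 3* If $y_i\in\{0,1\}$ and $g_i(y)=0$, then $k_i(y)=2$ and the term equals $\pm\pi_i^y$.

Thus (5) holds, and

$$p\in\Sigma_{4n+2}+\sum_ix_i\Sigma_{4n}+\sum_i(1-x_i)\Sigma_{4n}+\sum_is_ig_i\mathcal P_{4n-1}.$$

By (3), $p=\sigma+l$ with $\sigma\in\Sigma_{4n+2}$ and $l\in L_{4n+2}$, which is statement 2. The numbers $\sigma(\bar x)$ and $l(\bar x)$ are non-negative and sum to zero. So $l(\bar x)=0$, and $\sigma\ge0$ gives statement 3. □

We next identify the first level. For $\bar x\in S$, let $\tilde x_i$ equal $-1$, $1$ or $g_i(\bar x)$ according as $\bar x_i=0$, $\bar x_i=1$ or $0<\bar x_i<1$. The hypothesis of [1, Theorem 2.1] is that some $Q=\operatorname{diag}(q_1,\dots,q_n)$ satisfies

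$$A-Q\succeq0,\qquad \tilde x_i\,g_i(\bar x)\le\tfrac12\min\{0,q_i\}\quad(i=1,\dots,n). \tag{8}$$

**Proposition 2.2.** *A diagonal matrix $Q$ satisfying* (8) *exists if and only if $(\mathrm C_2)$ holds.*

*Proof* Assume (8) and put $\lambda_i=|g_i(\bar x)|$. Then $q_i\ge-2\lambda_i$, so $A+2\operatorname{diag}(\lambda)\succeq0$. Also $\lambda_i=0$ if $0<\bar x_i<1$, and $g_i(\bar x)=\lambda_i(1-2\bar x_i)$ for all $i$. Hence

$$f(x)-f(\bar x)=\tfrac12(x-\bar x)^{\mathrm T}\big(A+2\operatorname{diag}(\lambda)\big)(x-\bar x)+\sum_i\lambda_is_i(x),$$

which gives $(\mathrm C_2)$.

Conversely, let $f-f(\bar x)=\sigma+\sum_i\lambda_is_i$ with $\sigma\in\Sigma_2$ and constants $\lambda_i\ge0$. Every term vanishes at $\bar x$, so $\nabla\sigma(\bar x)=0$. Thus $\lambda_is_i(\bar x)=0$ and $g_i(\bar x)=\lambda_i(1-2\bar x_i)$, and $Q=-2\operatorname{diag}(\lambda)$ satisfies (8). □

Proposition 2.1 also covers general linear constraints, if the Lagrange multipliers $\mu_j$ are taken as additional variables.

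**Corollary 2.1.** *Let $f$ be bounded below on a polyhedron $P=\{x\mid b_j(x)\ge0,\ j=1,\dots,m\}$, where $m\ge1$. Put $\psi_i=g_i-\sum_j\mu_j\,\partial b_j/\partial x_i$. A point $\bar x\in P$ minimizes $f$ over $P$ if and only if, in the variables $(x,\mu)$,*

$$f-f(\bar x)\in\Sigma_{2m+2}+\sum_jb_j\Sigma_{2m}+\sum_j\mu_jb_j\mathcal P_{2m}+\sum_i\psi_i\mathcal P_{2m+1}.$$

*Proof* By the Frank–Wolfe theorem a minimizer exists, and it has Lagrange multipliers because the constraints are linear. Evaluation at this pair proves sufficiency.

For necessity, use the blocks $(b_j,\mu_j)$ and $(\psi_i)$, for which $w=m$, and the polyhedron $P\times\mathbb R^m$. For $(y,\eta)\in V$, (4) becomes

$$2\big(f(x)-f(y)\big)=\sum_i(x_i-y_i)\psi_i+\sum_j(\mu_j+\eta_j)\big(b_j(x)-b_j(y)\big).$$

The $j$th term of the last sum is a multiple of $\mu_j$ if $\eta_j=0$, is a multiple of $b_j$ if $b_j(y)=0$, and equals $\mu_jb_j$ if both hold. This gives (5). □

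Two examples show the role of the terms $h_ig_i$.

**Example 2.1.** Let $f=x_1x_2$ on $[0,1]^2$ and $\bar x=0$. The gradient vanishes at $\bar x$ and $A$ is indefinite, so (8) fails. Since $g_1=x_2$, the identity

$$x_1x_2=(x_1x_2)^2+g_1s_1+x_1^2s_2$$

shows that $(\mathrm C_4)$ holds.

**Example 2.2.** Let $f=(x_1+\dots+x_5)^2-4\sum_{i=1}^5x_ix_{i+1}$, with indices modulo 5. This is Horn's form. It is non-negative on $\mathbb R^5_+$, but it is not the sum of a positive semi-definite form and a form with non-negative coefficients [21]. So $\bar x=0$ is a global minimizer, and $(\mathrm C_{22})$ holds.

On the other hand, a standard argument (compare [22]) shows that $f$ is not a finite sum of terms $\sigma_{\alpha\beta}\,x^\alpha(1-x)^\beta$ with sums of squares $\sigma_{\alpha\beta}$ of any degree. The lowest homogeneous parts of such terms are non-negative on $\mathbb R^5_+$ and cannot cancel. Hence $f$ would be the sum of those lowest parts that have degree two. Each is positive semi-definite or a non-negative multiple of some $x_ix_j$, a contradiction. Thus no level of the Lasserre or RLT hierarchy, or of their combination, yields an exact certificate here.

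## 3 Low-rank perturbations of separable problems

We now bound the degree in terms of $r(A)$. Put $\hat a_i=\min\{0,a_{ii}\}$ and

$$\hat f=f+\tfrac12\sum_i\hat a_is_i,\qquad \hat g_i=\frac{\partial\hat f}{\partial x_i},\qquad \mu_i=(1-x_i)\hat g_i,\qquad \nu_i=-x_i\hat g_i .$$

On $S$ we have $\hat f\le f$. The function $\hat f$ is affine in each coordinate with $a_{ii}<0$, so it has a minimizer at which all these coordinates are 0 or 1. Hence $\min_S\hat f=\min_Sf$. At each minimizer of $\hat f$ we have $\mu_i\ge0$, $\nu_i\ge0$ and $s_i\hat g_i=0$. Define

$$M_d=\Sigma_d+\sum_{i=1}^n\big(s_i\Sigma_{d-2}+\mu_i\Sigma_{d-2}+\nu_i\Sigma_{d-2}+s_i\hat g_i\mathcal P_{d-3}\big),$$

and consider the condition

$$(\mathrm R_{d,\varepsilon})\qquad (1+\sigma_0)\big(\hat f-f(\bar x)\big)+\varepsilon\in M_d\quad\text{for some }\sigma_0\in\Sigma_{d-2}.$$

We need the following form of Wegner's argument [20].

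**Lemma 3.1.** *Let $H_z$, $z\in\mathcal Z$, be finitely many convex subsets of an affine space $E\subseteq\mathbb R^n$ of dimension $r$. Let $\Delta$ be a non-empty family of subsets of $\mathcal Z$ of size at most $r+1$, closed under taking subsets. Suppose that for each $J\in\Delta$ some $t_J\in E$ lies in all $H_z$ with $z\in J$. Then there are $J\in\Delta$ with $|J|\le r$ and $t\in E$ such that $t\in H_z$ whenever $J\cup\{z\}\in\Delta$.*

*Proof* The case $r=0$ is immediate, so let $r\ge1$. Put

$$C=\operatorname{conv}\{t_J\mid J\in\Delta\},\qquad C_z=\operatorname{conv}\{t_J\mid z\in J\in\Delta\}\subseteq H_z.$$

For $J\in\Delta$, let $\theta_J$ be the lexicographically least point of the non-empty compact set $C\cap\bigcap_{z\in J}C_z$. Among the sets $J\in\Delta$ with $|J|\le r$, choose one with $\theta_J$ lexicographically greatest, and put $t=\theta_J$.

Suppose that $J'=J\cup\{z\}\in\Delta$ and $t\notin H_z$. Then $\theta_{J'}>_{\rm lex}t$, so $|J'|=r+1$. The convex set $B=\{y\in C\mid y<_{\rm lex}\theta_{J'}\}$ and the $r+1$ sets $C_{z'}$, $z'\in J'$, have no common point. By Helly's theorem, some $r+1$ of these $r+2$ sets have no common point. They must include $B$, since the others all contain $t_{J'}$. Hence some $J''\subset J'$ of size $r$ satisfies $\theta_{J''}\ge_{\rm lex}\theta_{J'}>_{\rm lex}t$, contrary to the choice of $J$. □

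**Theorem 3.1.** *Let $\bar x\in S$, let $r=r(A)$ be given by* (2)*, and let $d=4r+12$. Then $\bar x$ is a global minimizer of* (QP) *if and only if $(\mathrm R_{d,\varepsilon})$ holds for every $\varepsilon>0$.*

*Proof* Put $p=\hat f-f(\bar x)$. Then $\bar x$ is a global minimizer exactly when $p\ge0$ on $S$.

Let $x^*$ minimize $\hat f$ on $S$, so that $p(x^*)\le0$. If $(\mathrm R_{d,\varepsilon})$ holds, then $p(x^*)\ge(1+\sigma_0(x^*))p(x^*)\ge-\varepsilon$. Letting $\varepsilon\to0$ proves sufficiency.

Conversely, suppose that $(\mathrm R_{d,\varepsilon})$ fails for some $\varepsilon>0$. We shall find $y\in S$ with $p(y)<0$.

*Step 1: separation.* The polynomial $p+\varepsilon$ lies outside the convex cone $M_d-p\,\Sigma_{d-2}$. So there is a non-zero linear functional $\Lambda$ on $\mathcal P_d$ that is non-negative on this cone and has $\Lambda(p+\varepsilon)\le0$.

From $1-x_i^2=(1-x_i)^2+2s_i$ we get, by telescoping, $1-x^{2\alpha}\in M_d$ for $|\alpha|\le d/2$. The identity

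$$2(1\pm x^{\alpha+\beta})=(x^\alpha\pm x^\beta)^2+(1-x^{2\alpha})+(1-x^{2\beta})$$

then gives $|\Lambda(x^\gamma)|\le\Lambda(1)$ for $|\gamma|\le d$. Thus $\Lambda(1)>0$ and $\Lambda(p)<0$.

The form $(\varphi,\psi)\mapsto\Lambda(\varphi\psi)$ is positive semi-definite on $\mathcal P_{2r+6}$. So are the forms $\Lambda(\mu_i\varphi\psi)$ and $\Lambda(\nu_i\varphi\psi)$ on $\mathcal P_{2r+5}$. The Cauchy–Schwarz inequality applies to each of them. In particular, $\Lambda(p^2)>0$.

*Step 2: half-spaces.* Choose $Q$ attaining the minimum in (2), and put $\delta_i=q_i-\hat a_i\ge0$ and $\tau_i=\hat g_i-\delta_ix_i$. The affine map $\tau=(\tau_1,\dots,\tau_n)$ has linear part $A-Q$, so its image $E$ has dimension $r$.

Let $\mathcal Z$ be the list of the $4n$ polynomials $x_i,\mu_i,1-x_i,\nu_i$. Assign to them the following subsets of $E$:

$$H_{x_i}=\{t_i\le0\},\quad H_{\mu_i}=\{t_i>0\},\quad H_{1-x_i}=\{t_i\ge-\delta_i\},\quad H_{\nu_i}=\{t_i<-\delta_i\}.$$

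For $J\subseteq\mathcal Z$ put $m_J=\prod_{z\in J}z$, and let

$$\Delta=\{J\subseteq\mathcal Z\mid |J|\le r+1,\ \Lambda(p^2m_J^2)>0\}.$$

Then $\emptyset\in\Delta$. Let $J\in\Delta$ and $u=pm_J$. Define $t_J=\Lambda(u^2\tau)/\Lambda(u^2)$ coordinatewise. This point lies in $E$ because $\tau$ is affine.

For $z\in J$, write $u=\varphi z$ with $\varphi=pm_{J\setminus\{z\}}\in\mathcal P_{2r+2}$. Since $\Lambda(u^2)^2\le\Lambda(\varphi^2)\Lambda(\varphi^2z^4)$, we have $J\setminus\{z\}\in\Delta$. We claim that $t_J\in H_z$.

*Case 1* Let $z=x_i$ or $z=1-x_i$. We have, respectively,

$$-u^2\tau_i=\varphi^2(\nu_i+s_i\hat g_i)+\delta_iu^2x_i,$$

$$u^2(\tau_i+\delta_i)=\varphi^2(\mu_i-s_i\hat g_i)+\delta_iu^2(1-x_i).$$

By (3), the right-hand sides lie in $M_d$, which proves the claim.

*Case 2* Let $z=\mu_i$ or $z=\nu_i$. The identities

$$\mu_i\tau_i=\mu_i^2+s_i\hat g_i(\hat g_i-\delta_i),\qquad -\nu_i(\tau_i+\delta_i)=\nu_i^2+s_i\hat g_i(\hat g_i+\delta_i)$$

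show that $\Lambda(u^2\tau_i)$, respectively $-\Lambda(u^2(\tau_i+\delta_i))$, equals $\Lambda(\varphi^2z^3)$. This number is non-negative. It is non-zero because

$$0<\Lambda(\varphi^2z^2)^2\le\Lambda(\varphi^2z)\,\Lambda(\varphi^2z^3).$$

The claim follows.

*Step 3: a better point.* Take $J$ and $t$ from Lemma 3.1, and write $m=m_J$ and $u=pm$. Call $z\in\mathcal Z$ *null* if $\Lambda(u^2z^2)=0$. If $t\notin H_z$, then $J\cup\{z\}\notin\Delta$, so $z\notin J$ and $z$ is null. Since $H_{x_i}\cap H_{\mu_i}=\emptyset$ and $H_{1-x_i}\cap H_{\nu_i}=\emptyset$, each of the pairs $\{x_i,\mu_i\}$ and $\{1-x_i,\nu_i\}$ has a null member. By Cauchy–Schwarz,

$$\Lambda(u^2z)=0\quad\text{and}\quad\Lambda(m^2pz)=0\qquad\text{for every null }z. \tag{9}$$

Let $\Lambda'(\psi)=\Lambda(u^2\psi)/\Lambda(u^2)$, and set

$$y_i=\Lambda'(x_i),\qquad \alpha_i=\Lambda'(\mu_i),\qquad \beta_i=\Lambda'(\nu_i).$$

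By (3), $y\in S$. As $\hat g_i=\mu_i-\nu_i$ is affine, $\hat g_i(y)=\alpha_i-\beta_i$. By (9), $\alpha_iy_i=\beta_i(1-y_i)=0$. Applying (4) to $\hat f$ therefore gives

$$2\big(p-p(y)\big)=\sum_i\big[\alpha_ix_i-y_i\mu_i\big]+\sum_i\big[\beta_i(1-x_i)-(1-y_i)\nu_i\big].$$

In each bracket one of the two polynomials is null, and by (9) the coefficient of the other is zero. So $p-p(y)$ is a linear combination of null polynomials. Multiplying by $m^2p$ and using (9) once more, we obtain

$$0<\Lambda(m^2p^2)=p(y)\,\Lambda(m^2p).$$

Since $\Lambda(m^2p)\le0$, it follows that $p(y)<0$. □

**Corollary 3.1.** *Let $A=\Gamma+R$, where $\Gamma$ is diagonal and $\operatorname{rank}R\le r$. Suppose that $\Gamma\succeq0$ or $R\preceq0$. Then $\bar x\in S$ is a global minimizer if and only if*

$$\inf\{\varepsilon\ge0\mid(\mathrm R_{4r+12,\varepsilon})\text{ holds}\}=0.$$

*This is a semidefinite program with $3n+2$ matrix variables of order at most $\binom{n+2r+6}{2r+6}$.*

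*Proof* In both cases $Q=\Gamma$ is admissible in (2), so $r(A)\le r$. The condition $(\mathrm R_{d,\varepsilon})$ persists when $d$ or $\varepsilon$ increases, and the sufficiency argument in Theorem 3.1 holds for every $d$. The last assertion follows on writing each sum of squares by a Gram matrix. □

The program depends only on $A$, $a$, $\bar x$ and $r$. The decomposition of $A$ need not be known.

## 4 Bivalent quadratic programming and lower bounds

For $B\subseteq\{1,\dots,n\}$, let $S_B=\{x\in S\mid x_i\in\{0,1\}\text{ for }i\in B\}$.

**Theorem 4.1.** *Let $\bar x\in S_B$ and $d=4n-2|B|+2$. Then $\bar x$ minimizes $f$ over $S_B$ if and only if*

$$f-f(\bar x)\in\Sigma_d+\sum_{i\in B}s_i\mathcal P_{d-2}+\sum_{i\notin B}\big(s_i\Sigma_{d-2}+s_ig_i\mathcal P_{d-3}\big).$$

*Proof* Sufficiency follows by evaluation at a minimizer. For necessity, repeat the proof of Theorem 2.1 with $F_i=(x_i,1-x_i)$ for $i\in B$. Then $w=2n-|B|$ and $V\cap S\subseteq S_B$. For $i\in B$ we always have $\pi_i^y=\pm(x_i-y_i)$, so the $i$th term of (4) is treated as in Case 2 of that proof. □

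The interest of Theorem 4.1 lies in the mixed case. When all variables are binary, a better bound is known [13].

Binary problems also limit the possible degrees in Sects. 2 and 3. We use the following result of Grigoriev [14]; see also Laurent [15]. For odd $k$, define a linear functional on $\mathbb R[x_1,\dots,x_k]$ by

$$\Lambda(x^\alpha)=\prod_{j=0}^{|\operatorname{supp}\alpha|-1}\frac{k/2-j}{k-j}. \tag{10}$$

Then $\Lambda(q^2)\ge0$ whenever $\deg q\le(k-1)/2$. We check that the gradient terms do not remove this obstruction.

**Theorem 4.2.** *Let $k\ge3$ be odd, let $n\ge k$, and let*

$$f=2\sum_{1\le i<j\le k}x_ix_j-(k-1)\sum_{i=1}^kx_i .$$

*Then $r(A)\le k$. At every global minimizer of* (QP)*, both $(\mathrm C_d)$ and $(\mathrm R_{d,\varepsilon})$ fail for all $d\le k$ and $0\le\varepsilon<1/4$.*

*Proof* The choice $Q=0$ gives $r(A)\le k$. Setting $x_i=0$ for $i>k$ in a certificate reduces the claim to $n=k$. Here $\hat f=f$, so $(\mathrm C_d)$ implies $(\mathrm R_{d,0})$. It thus suffices to refute $(\mathrm R_{k,\varepsilon})$.

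Put $\rho=\sum_ix_i-k/2$. Then $f=\rho^2+\sum_is_i-k^2/4$. Being multilinear, $f$ attains its minimum at a vertex. Hence

$$p:=f-f(\bar x)=\rho^2-\tfrac14+\sum_is_i .$$

Also $g_i=2\rho+1-2x_i$, which gives

$$\mu_i=(1-x_i)^2-s_i+2\rho(1-x_i),\qquad \nu_i=x_i^2-s_i-2\rho x_i .$$

The functional (10) vanishes on all multiples of each $s_i$. It also vanishes on $\rho\,\mathcal P_{k-1}$. Indeed, write $\Lambda_j$ for its value on a monomial with support of size $j$. For such a monomial with $j\le k-1$,

$$\Lambda(\rho x^\alpha)=(j-k/2)\Lambda_j+(k-j)\Lambda_{j+1}=0.$$

For $\deg q\le(k-3)/2$ we conclude that

$$\Lambda(q^2\mu_i)=\Lambda\big(q^2(1-x_i)^2\big)\ge0,\qquad \Lambda(q^2\nu_i)=\Lambda(q^2x_i^2)\ge0.$$

As $k$ is odd, $\Sigma_k=\Sigma_{k-1}$ and $\Sigma_{k-2}=\Sigma_{k-3}$. So $\Lambda\ge0$ on $M_k$. But for every $\sigma_0\in\Sigma_{k-2}$,

$$\Lambda\big((1+\sigma_0)p+\varepsilon\big)=-\tfrac14\big(1+\Lambda(\sigma_0)\big)+\varepsilon<0 .$$

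Hence $(\mathrm R_{k,\varepsilon})$ fails. □

When $n=k$, the matrix $A+2I$ in this example has rank one. The restriction $q_i\ge\min\{0,a_{ii}\}$ in (2) therefore cannot be dropped from Theorem 3.1.

## 5 Conclusion and future work

The sufficient condition of [1] is the first level of a hierarchy that becomes necessary and sufficient for every box-constrained quadratic program. For $n\ge3$, the least degree at which this happens for all instances lies between $n$ and $4n+2$. For instances with $r(A)\le r$, where $3\le r\le n$, the corresponding degree for the conditions $(\mathrm R_{d,\varepsilon})$ lies between $r$ and $4r+12$. These are bounds on certificates. For general $A$ they do not give a faster algorithm than enumerating the faces of the box.

The exact constants in both bounds remain open. We also do not know whether the tolerance $\varepsilon$ and the multiplier $\sigma_0$ can be removed from Theorem 3.1 while keeping a degree that depends only on $r(A)$.
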